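# How Much Shorter Can Difference-in-Differences Intervals Be under Conditional Extrapolation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mikhaeil and Harshaw (2025) construct confidence intervals for difference-in-differences by plugging in an estimate of the $p$-mean of $d$ pre-treatment violations of parallel trends. We determine the largest factor, over all covariance matrices, by which a valid procedure based on the same estimates can reduce their expected width. We work in the large-sample Gaussian model with a fixed testing threshold and violations of order $n^{-1/2}$. Up to constants depending only on $p$ and the level, the factor is $d^{1/4}$ for $1\le p\le2$, $d^{1/(p+2)}(\log d)^{-(p-2)/(2p+4)}$ for $2<p<\infty$, and $(\log d)^{1/4}$ for $p=\infty$. We give an interval that retains their asymptotic coverage guarantees and attains these factors at parallel trends, for suitable covariance matrices. The same three expressions give the largest gap between estimating and testing a Gaussian mean in $\ell_p$. For $p>2$, this gap is of larger order than under white noise.

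## 1 Introduction

Difference-in-differences (DID) identifies a causal effect when the treated and control groups would have moved in parallel without treatment. Since this is rarely exact, a growing literature bounds the unobserved post-treatment violations by those seen before treatment (Manski and Pepper, 2018; Rambachan and Roth, 2023).

Mikhaeil and Harshaw (2025), henceforth MH, combine this idea with preliminary testing. They measure the severity of violations by a $p$-mean. Their conditional extrapolation assumption says that severity does not increase after treatment, provided that it starts below a threshold. When their test passes, they report an interval widened by the estimated severity.

The estimated severity is the norm of a noisy vector, so it stays at the noise level even when the true violations vanish. In MH's simulations, adding pre-treatment periods makes the width level off for $p=1,2$ and grow for $p=\infty$. How much of this width is necessary? The answer depends on the serial correlation of the estimates, which their assumptions leave unrestricted.

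In this paper, we find the largest improvement that any correlation structure allows. With $d\ge2$ pre-treatment violations, define

$$
g_p(d)=\begin{cases}
d^{1/4}, & 1\le p\le 2,\\[2pt]
d^{1/(p+2)}\,(\log d)^{-(p-2)/(2p+4)}, & 2<p<\infty,\\[2pt]
(\log d)^{1/4}, & p=\infty.
\end{cases}
$$

> **Main result (informal).** Fix $p$, the level and the threshold, and consider the large-sample Gaussian model with violations of order $n^{-1/2}$. No valid interval improves on MH's expected width by more than a constant times $g_p(d)$, at any covariance matrix or parameter value. For some covariance matrices, an improvement of this order is attained at parallel trends.

### 1.1 Illustration

A heuristic calculation, ignoring logarithms, explains the exponent $1/(p+2)$. Take $p=4$ and suppose each estimated violation has unit variance. The plug-in severity is then of order one at parallel trends. A valid interval, however, need only allow for violations that the data cannot expose.

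With independent errors, about $\sqrt d$ violations of unit size can go unnoticed. Their severity is $d^{-1/8}$.

Now let the errors be driven by $m$ generic factors. An unnoticed violation must lie near the span of the factors. It must also have no large entry, and its squared length in factor coordinates must be at most about $\sqrt m$. Spread evenly over time, it has severity $m^{-1/4}$. Concentrated on $\sqrt m$ periods, it has severity $(\sqrt m/d)^{1/4}$. The two balance at $m=d^{2/3}$, where both equal $d^{-1/6}$. We prove that no covariance matrix does better.

The table shows the ratio of the plug-in severity to the smallest severity that can be reliably detected.

| Severity measure | White noise (classical) | Largest over all covariances |
|---|---|---|
| $1\le p\le2$ | $d^{1/4}$ | $d^{1/4}$ |
| $p=4$ | $d^{1/8}$ | $(d/\log d)^{1/6}$ |
| $p=\infty$ | $1$ | $(\log d)^{1/4}$ |

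### 1.2 Related Work

Bounding the length of honest confidence sets through testing problems is a standard approach (Li, 1989; Low, 1997; Baraud, 2004; Armstrong and Kolesár, 2018). Here the relevant problem is to detect a Gaussian mean that is separated from zero in $\ell_p$.

For white noise, the rates are classical (Ingster and Suslina, 2003), and Kania et al. (2025) treat nulls that tolerate a nonzero norm. For $p=2$, any covariance can be diagonalized, so the results of Laurent, Loubes and Marteau (2012) apply. Our case $p\le2$ uses only these classical ideas.

The closest work is Chhor, Mukherjee and Sen (2022), who find the detection radius for every $p$ and every diagonal covariance. For $2<p<\infty$, their formula implies that the gap between estimation and testing is at most of order $d^{1/(2p)}$ under independence. Hall and Jin (2010) and Kotekal and Gao (2023) study sparse signals under particular correlation structures. Abdalla, Paouris and Vershynin (2026) give geometric bounds for general sets of alternatives. Jia and Polyanskiy (2025) compare testing with estimation in Euclidean distance over orthosymmetric parameter sets. To our knowledge, the largest gap over all covariances was not known for any $p>2$.

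Several steps adapt ideas from elsewhere. Lemma A.2 conditions on noisy observations, as in Eldan (2020) and El Alaoui and Montanari (2022). The passage between Euclidean and norm separation follows Tomczak-Jaegermann (1987). Splitting a vector into a peaked and a flat part is familiar from work on $\Lambda(p)$ sets (Talagrand, 1995).

## 2 Preliminaries

### 2.1 Estimands and Estimators

There are $T_{\rm pre}=d+1\ge3$ pre-treatment periods and $T_{\rm post}$ post-treatment periods. Let $R\in\mathbb R^d$ collect the violations of parallel trends between consecutive pre-treatment periods. We write

$$
\|x\|_p=\Big(\frac1d\sum_{t=1}^d|x_t|^p\Big)^{1/p},\qquad \|x\|_\infty=\max_t|x_t|,
$$

so that MH's pre-treatment severity is $\|R\|_p$. The unnormalized Euclidean norm is $|x|$, and $\|\cdot\|_F$ is the Frobenius norm.

Let $\tau_{\rm ATT}$ be the average post-treatment effect on the treated, and $\tau_{\rm DD}$ its identified DID counterpart. We use conditional extrapolation only through its sharp consequence (MH, Proposition 3.1). If $\|R\|_p\le M$, the possible values of $\tau_{\rm ATT}$ are exactly those with

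$$
|\tau_{\rm ATT}-\tau_{\rm DD}|\le\kappa\|R\|_p. \tag{1}
$$

Here $M$ is the threshold, and $\kappa$ is a known constant between $(T_{\rm post}+1)/2$ and $T_{\rm post}$.

Under MH's Assumptions 1 and 2, $\sqrt n(\hat R-R,\ \hat\tau_{\rm DD}-\tau_{\rm DD})$ converges in law to $\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite and consistently estimated. Let $\Omega$ and $\sigma^2$ be the diagonal blocks of $\Sigma$. Let $(Z,Z')\sim\mathcal N(0,\Sigma)$, and define the noise level

$$
w_p=\mathrm E\|Z\|_p .
$$

MH's test passes when $\|\hat R\|_p<M$. Their interval is $\hat\tau_{\rm DD}\pm(\kappa\|\hat R\|_p+f/\sqrt n)$, where $f$ is the $1-\alpha$ quantile of $|Z'|+\kappa\|Z\|_p$.

### 2.2 Asymptotic Analysis

Fix $\alpha\in(0,1/4]$ and $M>0$. As in MH, $n\to\infty$ with the number of periods fixed. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $p$ and $\alpha$.

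We compare widths in the *local Gaussian model*

$$
(X,Y):=\sqrt n\,(\hat R,\hat\tau_{\rm DD})\sim\mathcal N\big((h,\eta),\Sigma\big),
$$

where $h=\sqrt nR$ and $\eta=\sqrt n\,\tau_{\rm DD}$ are fixed and $\Sigma$ is known. Every positive definite $\Sigma$ arises from sample means in some Gaussian panel.

A *procedure* is a sequence of possibly randomized intervals $C_n$ computed from $(X,Y)$ and $\Sigma$. We set $C_n=\emptyset$ when its preliminary test rejects. It is *valid* if

$$
\liminf_n\Pr(\tau_{\rm ATT}\in C_n)\ge1-\alpha
$$

for all fixed values of $h$, $\eta$ and $\sqrt n\,\tau_{\rm ATT}$ that satisfy (1). These sequences lie in MH's well-separated null for large $n$, so any procedure with their guarantees is valid.

The *width* of a procedure at $(h,\eta)$ is $W=\liminf_n\sqrt n\,\mathrm E[\operatorname{length}(C_n)]$. For MH's procedure,

$$
W^{\rm MH}=2\kappa\,\mathrm E\|h+Z\|_p+2f\ \asymp\ \sigma+\kappa\|h\|_p+\kappa w_p. \tag{2}
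$$

Indeed, convexity and symmetry give $\max(\|h\|_p,w_p)\le \mathrm E\|h+Z\|_p\le\|h\|_p+w_p$. Also $\Phi^{-1}(1-\alpha/2)\sigma\le f\le(\sigma+\kappa w_p)/\alpha$, where the upper bound is Markov's inequality.

The proofs of the results below are in the appendix.

## 3 A Lower Bound on Interval Width

### 3.1 Concealed Violations

Our first result says that, whatever the correlation, some violations of severity about $w_p/g_p(d)$ are hard to distinguish from noise.

**Proposition 3.1.** *For each $p\in[1,\infty]$ there are $c,\beta\in(0,1)$, depending only on $p$, with the following property. For every $d\ge2$ and positive definite $\Omega$, there is a random vector $\Delta$, independent of $Z$, such that*

$$
\Pr\big(\|\Delta\|_p\ge c\,w_p/g_p(d)\big)\ge\beta\qquad\text{and}\qquad \mathrm{TV}(\Delta+Z,\,Z)\le\beta/4 .
$$

For $2<p<\infty$, the proof is a dichotomy. If the average squared correlation is large, a Gaussian violation is concealed. If it is small, many spikes are concealed, each shaped like a column of $\Omega$.

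For $p=\infty$, we show that $J$ well-separated error directions conceal a violation of order $(\log J)^{1/4}$. A chaining argument then compares this with $w_\infty$.

### 3.2 Implications for Inference

**Theorem 3.2.** *In the local Gaussian model, for every $p\in[1,\infty]$, $d\ge2$, positive definite $\Sigma$ and $(h,\eta)$, every valid procedure satisfies*

$$
W\ \gtrsim\ \sigma+\kappa\|h\|_p+\kappa\,\frac{w_p}{g_p(d)} .
$$

Thus the first two terms of (2) are unavoidable, and the third can shrink by at most a factor of order $g_p(d)$. The competing procedure may be tailored to $\Sigma$ and to the point $(h,\eta)$.

The proof works for any $\kappa>0$. It therefore also covers MH's sensitivity analysis and, with $p=\infty$, the relative magnitudes restriction of Rambachan and Roth (2023).

## 4 Shorter Conditionally Valid Intervals

### 4.1 Confidence Intervals

We replace the plug-in severity by an upper confidence bound that uses two further norms. Define

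$$
H=(\Omega+\lambda I)^{-1},\qquad\lambda=\operatorname{tr}(\Omega)/d^2,\qquad |x|_H^2=x^\top Hx .
$$

Let $q_p$ and $q_\infty$ be the $1-\alpha/5$ quantiles of $\|Z\|_p$ and $\|Z\|_\infty$. Let $q_H$ be the $\alpha/5$ quantile of $|Z|_H^2$, and let $z=\Phi^{-1}(1-\alpha/10)$. With $X=\sqrt n\hat R$, set

$$
B_H=2z+\big(|X|_H^2-q_H\big)_+^{1/2},\qquad B_\infty=\|X\|_\infty+q_\infty,
$$

$$
U=\max\big\{\|r\|_p:\ |r|_H\le B_H,\ \ \|r\|_\infty\le B_\infty,\ \ \|r\|_p\le\|X\|_p+q_p\big\}.
$$

The bound $B_H$ subtracts the noise from a quadratic statistic, as in Li (1989) and Baraud (2004). When MH's test passes, we report

$$
\tilde C=\hat\tau_{\rm DD}\pm\frac{\kappa U+z\sigma}{\sqrt n}.
$$

If $\Sigma$ is unknown, its estimate is used throughout.

**Theorem 4.1.** *Suppose that MH's Assumptions 1–3 hold (asymptotic normality, consistent covariance estimation and conditional extrapolation) and that $\|R\|_p\le M$. Then $\liminf_n\Pr(\tau_{\rm ATT}\in\tilde C)\ge1-\alpha$. If also $\sqrt n(M-\|R\|_p)\to\infty$, the same bound holds for coverage conditional on passing MH's test, and for the probability of passing and covering.*

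The third constraint in $U$ ensures that $W\lesssim W^{\rm MH}$ at every covariance matrix and parameter value. Computing $U$ means maximizing a norm over a convex set, and we do not claim an efficient algorithm for this. Any upper bound on $U$ preserves coverage.

### 4.2 Designs That Attain the Lower Bound

Write $\mathrm E_0$ for expectation in the local Gaussian model at $h=0$.

**Theorem 4.2.** *For every $p\in[1,\infty]$ and $d\ge2$, there is a positive definite $\Omega$ with*

$$
\mathrm E_0U\lesssim w_p/g_p(d).
$$

*If $p\le2$ or $p=\infty$, then $\Omega$ can be taken to be Toeplitz, that is, stationary. If $2<p<\infty$, there is also a Toeplitz $\Omega$ with $\mathrm E_0U\lesssim(\log d)^2\,w_p/g_p(d)$.*

Let $\Gamma_p(d)$ be the supremum of $W^{\rm MH}/W$ over all positive definite $\Sigma$, all $(h,\eta)$ and all valid procedures.

**Corollary 4.3.** *In the local Gaussian model, for every $p\in[1,\infty]$, $d\ge2$ and $T_{\rm post}\ge1$,*

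$$
\Gamma_p(d)\asymp g_p(d).
$$

The upper bound follows from (2) and Theorem 3.2. For the lower bound, use $\tilde C$ at $h=0$, with $\Omega$ from Theorem 4.2 and any $\sigma\le\kappa w_p/g_p(d)$.

The full gain therefore requires $\sigma$ to be small relative to $\kappa w_p$, which a long post-treatment period favors. For $p\le2$, the design in Theorem 4.2 is the repeated cross-section design of MH's simulations. There $\sigma\asymp w_p$, so the best possible gain at parallel trends is of order $\min(T_{\rm post},d^{1/4})$. For $2<p<\infty$, the design has about $g_p(d)^4$ factors. For $p=\infty$, it has seasonal cycles of lengths $4,16,64,\dots$.

## 5 Implications for the Preliminary Test

The same factor governs how strict a threshold the analyst can afford. MH's test passes with probability at least $1-\alpha$ at parallel trends only if $\sqrt nM$ is at least the $1-\alpha$ quantile of $\|Z\|_p$. This quantile is of order $w_p$.

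For comparison, let $M_p^*(\Omega)$ be the infimum of the $s>0$ for which some possibly randomized test based on $X\sim\mathcal N(h,\Omega)$ rejects with probability at most $\alpha$ at $h=0$, and at least $1-\alpha$ whenever $\|h\|_p>s$.

**Theorem 5.1.** *For every $p\in[1,\infty]$ and $d\ge2$,*

$$
\sup_{\Omega\succ0}\ \frac{w_p}{M_p^*(\Omega)}\asymp g_p(d).
$$

The numerator is the minimax risk for estimating $h$ in $\|\cdot\|_p$, and the denominator is the minimax detection radius. For diagonal $\Omega$ and $2<p<\infty$, Chhor, Mukherjee and Sen (2022, Theorem 1) give $M_p^*\asymp d^{-1/p}(\sum_t\Omega_{tt}^p)^{1/(2p)}$. By Cauchy–Schwarz, the ratio is then at most of order $d^{1/(2p)}$. Correlation raises the exponent from $1/(2p)$ to $1/(p+2)$.

## 6 Conclusion

We have found the exact order of the largest possible improvement on MH's intervals in the local Gaussian model. The improvement can be polynomial in the number of pre-treatment periods for every finite $p$. For $p=\infty$, their interval is always within a factor of order $(\log d)^{1/4}$ of the best possible.

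The results have three limits. The constants are not optimized and depend on $p$, so they do not establish a numerical gain in short panels. We do not quantify how large $n$ must be when the covariance is estimated. Finally, our interval attains the largest possible gain, but we do not claim that it is optimal for each individual covariance matrix.

## Appendix A: Proofs of Main Results

### A.1 Technical Lemmas

Throughout, $\xi$ is a standard Gaussian vector independent of everything else. We use the Paley–Zygmund inequality in the form $\Pr(V\ge \mathrm EV/2)\ge(\mathrm EV)^2/(4\mathrm EV^2)$ for $V\ge0$. We also use four published results.

* **(F1)** For a bounded random vector $V$, the mutual information $I(s)$ between $V$ and $\sqrt sV+\xi$ satisfies $I'(s)=e(s)/2$. Here $e(s)=\mathrm E|V-\mathrm E[V\mid\sqrt sV+\xi]|^2$ is nonincreasing (Guo, Shamai and Verdú, 2005).
* **(F2)** If a finite set $\mathcal A$ has Euclidean covering numbers $n(\epsilon)$, then $\mathrm E\max_{a\in\mathcal A}\langle a,\xi\rangle\le C\int_0^\infty\sqrt{\log n(\epsilon)}\,d\epsilon$ for a universal $C$ (Dudley, 1967).
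* **(F3)** If $G$ is a $d\times m$ standard Gaussian matrix and $\|\cdot\|_*$ is a norm on $\mathbb R^d$, then $\mathrm E\sup_{|x|\le1}\|Gx\|_*\le \mathrm E\|\xi\|_*+\sqrt m\sup_{|v|\le1}\|v\|_*$ (Chevet's inequality; Gordon, 1985).
* **(F4)** There is a universal $C$ such that, if $m\ge Ck\log^4d$, some frequencies $\omega_1,\dots,\omega_m$ satisfy $m^{-1}\sum_j|\sum_{t=1}^d v_te^{i\omega_jt}|^2\le2|v|^2$ for every $v$ with at most $k$ nonzero entries (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Theorem 12.31).

For a random vector $\zeta$, let $\operatorname{tv}(\zeta)$ be the total variation distance between the laws of $\zeta+\xi$ and $\xi$.

**Lemma A.1.**

1. *For a fixed vector $x$, $\operatorname{tv}(x)\le|x|/2$.*
2. *If $\zeta\sim\mathcal N(0,Q)$, then $\operatorname{tv}(\zeta)\le\|Q\|_F/2$.*
3. *If $\zeta$ is bounded and $\zeta'$ is an independent copy, then $4\operatorname{tv}(\zeta)^2\le \mathrm Ee^{\langle\zeta,\zeta'\rangle}-1$.*
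4. *If $\zeta_1$ and $\zeta_2$ are independent, then $\operatorname{tv}(\zeta_1+\zeta_2)\le\operatorname{tv}(\zeta_1)+\operatorname{tv}(\zeta_2)$.*

*Proof.* The first two parts follow from Pinsker's inequality. The Kullback–Leibler divergences are $|x|^2/2$ and $\frac12\{\operatorname{tr}Q-\log\det(I+Q)\}\le\|Q\|_F^2/4$. The right side of part 3 is the $\chi^2$ divergence. Part 4 follows from the triangle inequality, since convolution does not increase total variation. ∎

The next lemma extracts a concealed violation from any sufficiently large separated set.

**Lemma A.2.** *Let $N$ be a norm. Suppose $v_1,\dots,v_J$ lie in a Euclidean ball of radius $\ell\ge1$, satisfy $N(v_i-v_j)\ge2r>0$ for $i\ne j$, and $\log J\ge132\,\ell^4$. Then some $\zeta$ has $\Pr(N(\zeta)\ge r)\ge1/2$ and $\operatorname{tv}(\zeta)\le1/8$.*

*Proof.* Let $V$ be uniform on the $v_j$. Observe $V+\xi_1,V+\xi_2,\dots$ with independent standard Gaussian errors. Let $\pi_k$ be the posterior law of $V$ after $k$ observations, let $\bar v_k$ be its mean, and put

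$$
D_k=\mathrm{KL}\big(\pi_k*\mathcal N(0,I)\,\big\|\,\mathcal N(\bar v_k,I)\big).
$$

By sufficiency, $k$ observations carry information $I(k)$ and leave mean squared error $e(k)$, in the notation of (F1).

Under $\pi_k$, the average of $\mathrm{KL}(\mathcal N(V,I)\,\|\,\mathcal N(\bar v_k,I))=|V-\bar v_k|^2/2$ equals $D_k$ plus the information in the next observation. Taking expectations and applying (F1),

$$
\mathrm ED_k=\tfrac12e(k)-\{I(k+1)-I(k)\}\le\tfrac12\{e(k)-e(k+1)\}.
$$

The right side telescopes, and $e(0)\le\ell^2$. Hence some integer $0\le k<64\ell^2$ has $\mathrm ED_k\le1/128$. For this $k$, $\Pr(D_k>1/32)\le1/4$.

Moreover, $I(k)\le k\ell^2/2\le32\ell^4$. Fano's inequality gives

$$
\mathrm E\max_j\pi_k(v_j)\le\frac{32\ell^4+\log2}{\log J}\le\frac14,
$$

so $\Pr(\max_j\pi_k(v_j)>1/2)\le1/2$.

Some realization of $\pi_k$ therefore has $D_k\le1/32$ and no atom heavier than $1/2$. Draw $V$ from this law and put $\zeta=V-\bar v_k$. Pinsker's inequality gives $\operatorname{tv}(\zeta)\le1/8$. At most one $v_j$ has $N(v_j-\bar v_k)<r$, so $\Pr(N(\zeta)\ge r)\ge1/2$. ∎

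### A.2 Concealed Violations (Proposition 3.1)

Put $N(x)=\|\Omega^{1/2}x\|_p$, so that $w_p=\mathrm EN(\xi)$. Let $\beta=1/12$ for $p\le2$, $\beta=(2p)^{-p}/4$ for $2<p<\infty$, and $\beta=1/2$ for $p=\infty$.

Call $r$ *concealed* if some $\zeta$ has $\Pr(N(\zeta)\ge r)\ge\beta$ and $\operatorname{tv}(\zeta)\le\beta/4$. Taking $\Delta=\Omega^{1/2}\zeta$, it suffices to conceal a constant multiple of $w_p/g_p(d)$.

#### The case $p\le2$

The following argument applies to every finite $p$. Let $L$ be the Euclidean Lipschitz constant of $N$. Then $N(x)\ge|\langle a,x\rangle|$ for some $a$ with $|a|=L$, so $w_p\ge L\sqrt{2/\pi}$. The Gaussian Poincaré inequality gives $\mathrm EN(\xi)^2\le w_p^2+L^2\le3w_p^2$. By Paley–Zygmund, $\Pr(N(\xi)\ge w_p/2)\ge1/12\ge\beta$.

Take $\zeta\sim\mathcal N(0,\frac{\beta}{2\sqrt d}I)$. By Lemma A.1(2), $\sqrt{\beta/8}\,d^{-1/4}w_p$ is concealed. This settles $p\le2$. For $2<p<\infty$, it settles all $d$ below any constant depending on $p$.

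#### The case $2<p<\infty$

We may now assume that $d$ is large in terms of $p$. Rescale $\Omega$ so that the weights $\mu_t=\Omega_{tt}^{p/2}/d$ sum to one. Let $u_t$ be the $t$-th row of $\Omega^{1/2}$ divided by its length, and let $\rho_{st}=\langle u_s,u_t\rangle$. Then

$$
N(x)^p=\sum_t\mu_t|\langle u_t,x\rangle|^p,\qquad w_p\le\sqrt p .
$$

It suffices to conceal a constant multiple of $\delta=1/g_p(d)$, which satisfies

$$
\delta^{p+2}=(\log d)^{(p-2)/2}/d .
$$

Define $Q=\sum_t\mu_tu_tu_t^\top$, so that $\|Q\|_F^2=\sum_{s,t}\mu_s\mu_t\rho_{st}^2$.

**Strong correlation: $\|Q\|_F\ge\delta^2$.** Take $\zeta\sim\mathcal N(0,\beta Q/(2\|Q\|_F))$, for which $\operatorname{tv}(\zeta)\le\beta/4$. Jensen's inequality gives $N(\zeta)^2\ge\zeta^\top Q\zeta$. This quadratic form has mean $\beta\|Q\|_F/2$, and its second moment is at most three times its squared mean. By Paley–Zygmund, $\sqrt\beta\,\delta/2$ is concealed.

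**Weak correlation: $\|Q\|_F<\delta^2$.** We first choose the locations and the height of the spikes. Let

$$
\psi_t=N(u_t)^p=\sum_s\mu_s|\rho_{st}|^p\ge\mu_t,
$$

$$
A_1=\{t:\psi_t>\delta^{p+2}\},\qquad A_2=\{t:1/(2d)\le\psi_t\le\delta^{p+2}\}.
$$

Every other index has $\mu_t<1/(2d)$, so $\mu(A_1)+\mu(A_2)\ge1/2$. Put $\nu=(p-2)/(2p+4)$. If $\mu(A_1)\ge1/4$, set $A=A_1$ and $b=1$. Otherwise, set $A=A_2$ and $b=\sqrt{\nu\log d}$. In both cases $\mu(A)\ge1/4$ and

$$
b^{p-2}\min_{t\in A}\psi_t\gtrsim\delta^{p+2}. \tag{3}
$$

We claim that in both cases

$$
\sum_{s,t\in A}\mu_s\mu_t\{\cosh(b^2\rho_{st})-1\}\le2b^4\delta^4. \tag{4}
$$

For $A=A_1$, this follows from $\cosh x-1\le x^2$ on $[-1,1]$. For $A=A_2$, use $\cosh x-1\le x^2+e^{b^2}|x|^p$, valid for $|x|\le b^2$. The sum is then at most

$$
b^4\|Q\|_F^2+d^\nu b^{2p}\sum_{t\in A}\mu_t\psi_t\ \le\ b^4\delta^4\big(1+d^\nu b^{2p-4}\delta^{p-2}\big).
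$$

Since $\delta^{p-2}$ equals $d^{-2\nu}$ times a power of $\log d$, the last term in parentheses tends to zero. This proves (4).

Now let $t_1,t_2,\dots$ be independent draws from $\mu(\cdot\mid A)$, and let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs. By Lemma A.1(3) and (4),

$$
4\operatorname{tv}(\varepsilon_1bu_{t_1})^2\le16\cdot2b^4\delta^4,
$$

so $\operatorname{tv}(\varepsilon_1bu_{t_1})\le3b^2\delta^2$. Define

$$
\zeta=b\sum_{j=1}^K\varepsilon_ju_{t_j},\qquad K=\Big\lfloor\frac{\beta}{12b^2\delta^2}\Big\rfloor .
$$

Lemma A.1(4) gives $\operatorname{tv}(\zeta)\le\beta/4$. Since $b\delta\to0$, we also have $K\gtrsim(b\delta)^{-2}$.

It remains to bound $N(\zeta)$ from below. Condition on the $t_j$, and put $a_s=b(\sum_j\rho_{st_j}^2)^{1/2}$. As $p>2$,

$$
\mathrm E_\varepsilon N(\zeta)^p\ \ge\ \sum_s\mu_sa_s^p\ \ge\ b^p\sum_{j=1}^K\psi_{t_j}\ \gtrsim\ \delta^p,
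$$

where the last step uses (3). The inequalities of Minkowski and Khintchine give

$$
\big(\mathrm E_\varepsilon N(\zeta)^{2p}\big)^{1/2}\le(2p)^{p/2}\sum_s\mu_sa_s^p\le(2p)^{p/2}\,\mathrm E_\varepsilon N(\zeta)^p .
$$

By Paley–Zygmund, $N(\zeta)\gtrsim\delta$ with probability at least $(2p)^{-p}/4=\beta$.

#### The case $p=\infty$

Let $\mathcal A$ consist of the rows of $\Omega^{1/2}$ and their negatives. Then $N(x)=\max_{a\in\mathcal A}\langle a,x\rangle$, and for $a,a'\in\mathcal A$,

$$
|a-a'|^2=\langle a,a-a'\rangle+\langle-a',a-a'\rangle\le2N(a-a'). \tag{5}
$$

Put $\epsilon_j=2^{-j}\max_{a\in\mathcal A}|a|$ for $j\ge0$. Let $J_j$ be the largest number of points of $\mathcal A$ that lie in one closed Euclidean ball of radius $\epsilon_j$ and are pairwise more than $\epsilon_j/2$ apart. Since $J_j=1$ for large $j$, the maximum

$$
\Lambda=\max_{j\ge0}\ \epsilon_j(\log J_j)^{1/4}
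$$

is attained.

We first conceal a constant multiple of $\Lambda$. Take a maximizing $j$.

* If $\log J_j<132$, then $\Lambda\le4\epsilon_0$. Let $\zeta=a/(4|a|)$ for a longest $a\in\mathcal A$. By Lemma A.1(1), $\epsilon_0/4$ is concealed.
* Otherwise, put $\ell=(\log J_j/132)^{1/4}$ and multiply the $J_j$ points by $\ell/\epsilon_j$. By (5), the new points are at least $\ell\epsilon_j/8$ apart in $N$. By Lemma A.2, $\ell\epsilon_j/16\asymp\Lambda$ is concealed.

We next bound $w_\infty$ in terms of $\Lambda$. One ball of radius $\epsilon_0$ covers $\mathcal A$. The part of $\mathcal A$ in a ball of radius $\epsilon_i$ can be covered by $J_i$ balls of radius $\epsilon_{i+1}$. Therefore

$$
\log n(\epsilon_j)\le\sum_{i<j}(\Lambda/\epsilon_i)^4\le\tfrac1{15}(\Lambda/\epsilon_j)^4 .
$$

It follows that $\log n(\epsilon)\le\min\{\log(2d),\,2(\Lambda/\epsilon)^4\}$ for every $\epsilon>0$. Splitting the integral in (F2) at $\epsilon=\Lambda(\log2d)^{-1/4}$ gives $w_\infty\lesssim\Lambda(\log d)^{1/4}$. Hence a constant multiple of $w_\infty/g_\infty(d)$ is concealed. ∎

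### A.3 Lower Bound on Width (Theorem 3.2)

Let $L_n=\sqrt n\operatorname{length}(C_n)$. We bound $W$ below by each of the three terms in turn.

**The identified set.** Both values $\sqrt n\,\tau_{\rm ATT}=\eta\pm\kappa\|h\|_p$ are compatible with the same law of the data. Since $\alpha\le1/4$, validity implies

$$
\liminf_n\ \Pr\nolimits_{h,\eta}\big(L_n\ge2\kappa\|h\|_p\big)\ge1/2\quad\text{for all }(h,\eta). \tag{6}
$$

Thus $W\ge\kappa\|h\|_p$.

**Sampling error.** Shift $(h,\eta)$ by the last column of $\Sigma$ divided by $2\sigma$. This raises $\eta$ by $\sigma/2$. The shift has Mahalanobis length $1/2$, so it changes the law of the data by at most $1/4$ in total variation.

At the original parameter, $\sqrt nC_n$ therefore contains $\eta+\sigma/2$ with limiting probability at least $1/2$. It contains $\eta$ with limiting probability at least $3/4$. So it contains both with limiting probability at least $1/4$, and $W\ge\sigma/8$.

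**Concealed violations.** Take $\Delta$, $\beta$ and $r=cw_p/g_p(d)$ from Proposition 3.1. If $\|h\|_p\ge r/2$, the first bound already gives $W\ge\kappa r/2$.

Otherwise, let $\gamma=\Omega^{-1}\operatorname{Cov}(X,Y)$, and draw the parameter at random as $(h+\Delta,\ \eta+\gamma^\top\Delta)$. The residual $Y-\gamma^\top X$ is independent of $X$, and its law does not depend on $\Delta$. The resulting mixture is therefore within $\beta/4$ in total variation of the law at $(h,\eta)$.

With probability at least $\beta$, we have $\|h+\Delta\|_p\ge r/2$. By (6) and Fatou's lemma, $\liminf_n\Pr(L_n\ge\kappa r)\ge\beta/2$ under the mixture. The same limit is then at least $\beta/4$ at $(h,\eta)$, and so $W\ge\beta\kappa r/4$. ∎

### A.4 Conditionally Valid Inference (Theorem 4.1)

Let $h_n=\sqrt nR$, which need not be bounded, and let $Z_n=X-h_n$. Write $h_n=|h_n|e_n$ with $|e_n|=1$. Passing to subsequences, we may assume that $e_n\to e$. Consider the five events

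$$
\sqrt n|\hat\tau_{\rm DD}-\tau_{\rm DD}|\le z\sigma,\qquad\|Z_n\|_p\le q_p,\qquad\|Z_n\|_\infty\le q_\infty,
$$

$$
|Z_n|_H^2\ge q_H,\qquad|e_n^\top HZ_n|\le z|e_n|_H,
$$

with $\sigma$, $H$ and the quantiles computed from the estimated covariance.

A norm of a nondegenerate Gaussian vector has a continuous distribution function that is strictly increasing on $[0,\infty)$. The estimated quantiles are therefore consistent. Also, $e^\top HZ/|e|_H$ has variance at most one, because $H\Omega H\preceq H$. By Slutsky's lemma, each event fails with limiting probability at most $\alpha/5$.

Suppose all five events hold. Expanding $|h_n+Z_n|_H^2$ gives

$$
|h_n|_H\big(|h_n|_H-2z\big)\le|X|_H^2-q_H,
$$

so $|h_n|_H\le B_H$. The other two constraints in $U$ hold for $h_n$ by the triangle inequality. Thus $\sqrt n\|R\|_p\le U$, and (1) gives $\tau_{\rm ATT}\in\tilde C$.

Finally, if $\sqrt n(M-\|R\|_p)\to\infty$, then MH's test passes with probability tending to one, since $\|\hat R-R\|_p=O_P(n^{-1/2})$. The remaining two claims follow. ∎

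### A.5 Designs That Attain the Bound (Theorem 4.2)

For every $\Omega$, we have $\mathrm E_0U\le w_p+q_p\lesssim w_p$. We may therefore assume that $d$ is large in terms of $p$.

The variable $|Z|_H^2$ has mean $\operatorname{tr}(H\Omega)$ and variance $2\|H\Omega\|_F^2$. Chebyshev's inequality gives $\operatorname{tr}(H\Omega)-q_H\le\sqrt{10/\alpha}\,\|H\Omega\|_F$. By Jensen's inequality,

$$
\mathrm E_0B_H\lesssim1+\|H\Omega\|_F^{1/2}. \tag{7}
$$

The eigenvalues of the symmetric matrix $H\Omega$ lie in $(0,1)$.

#### The case $p\le2$

Let $\Omega$ be tridiagonal, with $2$ on the diagonal and $-1$ beside it. Up to scale, this is the covariance for homoskedastic repeated cross-sections. Here $\Omega+\lambda I\preceq5I$, so

$$
\|r\|_p\le|r|/\sqrt d\le\sqrt{5/d}\,|r|_H .
$$

By (7), $\mathrm E_0U\lesssim d^{-1/4}$. On the other hand, $w_p\ge w_1\gtrsim1$.

#### Factor designs

In the remaining cases we take

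$$
\Omega=FF^\top+d^{-2}I,
$$

where $F$ has $d$ rows of unit length and at most $2m$ columns. Then $w_p\ge w_1\gtrsim1$ and $1/d\le\lambda\le2/d$. All but at most $2m$ eigenvalues of $H\Omega$ are at most $1/d$. By (7) and the usual bound on Gaussian maxima,

$$
\mathrm E_0B_H\lesssim m^{1/4},\qquad \mathrm E_0B_\infty\lesssim\sqrt{\log d}. \tag{8}
$$

Let $\lambda'=\lambda+d^{-2}\le3/d$. Given $r$, put $x=F^\top Hr$ and $r'=\lambda'Hr$. Since $H^{-1}=FF^\top+\lambda'I$, we have $r=Fx+r'$ and $|x|^2+|r'|^2/\lambda'=|r|_H^2$. Every feasible $r$ in the definition of $U$ thus satisfies

$$
r=Fx+r',\qquad|x|\le B_H,\qquad\|r'\|_\infty\le\sqrt{3/d}\,B_H. \tag{9}
$$

For frequencies $\omega_1,\dots,\omega_m$, let $F_\omega$ be the matrix whose $t$-th row is $m^{-1/2}(\cos\omega_jt,\ \sin\omega_jt)_{j\le m}$. Its rows have unit length, and $F_\omega F_\omega^\top$ is Toeplitz.

#### The case $p=\infty$

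Take $m=\lfloor\log_4d\rfloor$ and $F=F_\omega$ with $\omega_j=2\pi4^{-j}$. By (8) and (9), $\mathrm E_0U\lesssim m^{1/4}$.

Modulo $2\pi$, the phase $\omega_jt$ depends only on the lowest $j$ base-4 digits of $t$. The $j$-th digit moves it in steps of $\pi/2$. Choosing the digits in turn, we can find $t\le4^m$ for which all $m$ phases are within $\pi/4$ of prescribed angles.

Write $\xi=(\xi^{(1)},\dots,\xi^{(m)})$ with $\xi^{(j)}\in\mathbb R^2$, and prescribe the angles of these vectors. This gives

$$
\|F\xi\|_\infty\ge(2m)^{-1/2}\sum_j|\xi^{(j)}| .
$$

By Jensen's inequality, $w_\infty\ge \mathrm E\|F\xi\|_\infty\gtrsim\sqrt m$. Hence $\mathrm E_0U\lesssim w_\infty/(\log d)^{1/4}$.

#### The case $2<p<\infty$

Write $g=g_p(d)$ and take $m=\lceil g^4\rceil$, which is at most $d$ for large $d$. Suppose that, for some $k\le m$, every vector $Fx$ splits as

$$
Fx=y+y',\qquad|y|\lesssim|x|,\qquad\|y'\|_p\lesssim|x|/\sqrt k. \tag{10}
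$$

By (9), every feasible $r$ is then of the form $y+y''$, with $|y|\lesssim B_H$ and $\|y''\|_p\lesssim B_H/\sqrt k$.

In each coordinate, either $|r_t|\le2|y''_t|$ or $|r_t|\le2|y_t|$. Since also $|r_t|\le B_\infty$,

$$
|r_t|^p\le2^p|y''_t|^p+4B_\infty^{p-2}y_t^2 .
$$

Averaging over $t$ gives

$$
U\lesssim k^{-1/2}B_H+d^{-1/p}B_\infty^{1-2/p}B_H^{2/p}.
$$

By Hölder's inequality and (8),

$$
\mathrm E_0U\ \lesssim\ \frac{g}{\sqrt k}+\Big(\frac{g^2(\log d)^{(p-2)/2}}{d}\Big)^{1/p}=\frac g{\sqrt k}+\frac1g. \tag{11}
$$

We now construct $F$ satisfying (10) with $k=m$. Define the norm

$$
\|v\|_*=\min\{|y|+\sqrt m\,\|y'\|_p:\ v=y+y'\}.
$$

Then $\|v\|_*\le|v|$ and $\mathrm E\|\xi\|_*\le\sqrt{mp}$. By (F3) and Markov's inequality, a $d\times m$ standard Gaussian matrix $G$ satisfies

$$
\sup_{|x|\le1}\|Gx\|_*\le2(1+\sqrt p)\sqrt m
$$

with probability at least $1/2$. All its rows have length at least $\sqrt m/2$ with probability at least $1-de^{-c'm}$, for a universal $c'>0$. This probability tends to one, because $m/\log d\to\infty$.

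Fix a $G$ with both properties, and let $F$ be $G$ with its rows normalized. Normalizing multiplies each coordinate of $Gx$ by at most $2/\sqrt m$, so (10) holds with $k=m$. Then (11) gives $\mathrm E_0U\lesssim1/g\lesssim w_p/g$.

For the Toeplitz design, take $F=F_\omega$ with the frequencies from (F4) and $k=\lfloor m/(C\log^4d)\rfloor$. By duality, any $k$ coordinates of $Fx$ have Euclidean norm at most $\sqrt2|x|$. Let $y$ keep the $k$ coordinates of largest absolute value. Each remaining coordinate is at most $|y|/\sqrt k$ in absolute value, so (10) holds. Then (11) gives $\mathrm E_0U\lesssim(\log d)^2w_p/g$. ∎

### A.6 The Preliminary Test (Theorem 5.1)

Take $\Omega$ from Theorem 4.2, and reject when $U>s:=\mathrm E_0U/\alpha$. At $h=0$, this test rejects with probability at most $\alpha$, by Markov's inequality. The events of Section A.4 give $\Pr(U\ge\|h\|_p)\ge1-\alpha$ for every $h$ in the Gaussian model. The test therefore has power at least $1-\alpha$ when $\|h\|_p>s$. Hence $M_p^*(\Omega)\lesssim w_p/g_p(d)$.

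Conversely, take any $\Omega$ and any test that meets the two requirements at some $s$. Append $k-1$ independent $\mathcal N(0,\Omega)$ vectors to $X$. An orthogonal recombination of these $k$ vectors yields $k$ independent copies of $\mathcal N(h/\sqrt k,\Omega)$.

Apply the test to each copy and take a majority vote. By Hoeffding's inequality, the vote errs with probability at most $e^{-k/8}$, both at $h=0$ and when $\|h\|_p>s\sqrt k$.

Take $\Delta$, $\beta$ and $r=cw_p/g_p(d)$ from Proposition 3.1. Choose $k$, depending only on $p$, so that $e^{-k/8}\le\beta/4$. If $r>s\sqrt k$, the vote rejects with probability at least $3\beta/4$ when $h=\Delta$. It then rejects with probability at least $\beta/2$ at $h=0$, which is a contradiction. Hence

$$
M_p^*(\Omega)\ge r/\sqrt k\gtrsim w_p/g_p(d). \qquad∎
$$
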